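\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{enumerate}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\alg}{\textsc{Fair-Audit}}

\begin{document}
\title[Fair bandits with unknown variation]{The regret--fairness frontier for non-stationary multi-armed bandits with unknown variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A bandit algorithm is meritocratically fair if it gives one arm a higher probability than another only when the first arm has the larger mean. Under drift, this has been guaranteed for a learner that is told how fast the means move. We determine what is possible when it is not told. Prescribe any target regret $T\rho(V)$ as a function of the unknown total variation $V\ge 1$. For a fixed number of arms and up to logarithmic factors, the least possible number of unfair rounds is the smaller of $T$ and
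\[
\sup_{1\le v\le V}\frac{v}{\rho(v)^3}+\min\left\{\frac{V}{\rho(1)^3},\Big(\frac{TV}{\rho(1)^5}\Big)^{1/3}\right\}+\frac{V}{\rho(1)^{3/2}} .
\]
One algorithm attains this bound at every $V$ simultaneously, and no algorithm improves on it at any $V$. We also treat means that move by at most $T^{-\kappa}$ per round, where $\kappa$ is only known to lie in $[\kappa_0,1]$. If a slowly vanishing fraction of the rounds may be unfair, the optimal regret is $T^{1-\min\{\kappa/3,\,(1+\kappa_0)/5,\,\kappa_0\}+o(1)}$.
\end{abstract}
\maketitle

\section{Introduction}
When a bandit algorithm distributes opportunities among candidates, it is natural to ask that any preference it shows be justified by merit. Joseph et al.~\cite{joseph} made this precise: an arm may receive a higher probability than another only if its expected reward is higher. Shaarad and Dukkipati~\cite{sd} brought the requirement to environments in which each mean moves by at most $T^{-\kappa}$ per round. Their algorithm \textsc{Fair-UCB}e comes with a regret bound $\tilde O(k^{3/2}T^{1-\alpha/2})$, where $\alpha<\kappa/2$. It takes $\kappa$ as an input, and its fairness rests on that input being correct.

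What if the amount of change is unknown? For regret alone, this is no obstacle. Optimal dynamic regret can be reached, up to logarithms, with no knowledge of the non-stationarity~\cite{auer,chen,suk}. The reason is that a change which costs much reward can be detected. Fairness lacks this property. Two nearby arms can trade places in a constant fraction of the rounds while their rewards look stationary.

If no unfair round is tolerated, the answer is negative. The learner must pay for the fastest drift it considers possible, even when nothing moves (Theorem~\ref{thm:slow}(iii)). We therefore count the rounds in which the fairness condition fails. An algorithm then has two curves, its regret and its number of unfair rounds, both functions of the true amount of change. The problem is to find which pairs of curves can be achieved.

\subsection*{Contributions}
We solve this problem, for a fixed number of arms and up to logarithmic factors, in the total variation model of Besbes et al.~\cite{besbes}. This model contains both slow drift and abrupt changes.

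Theorem~\ref{thm:upper} gives an algorithm that accepts any feasible regret curve and receives no information about the variation. Theorem~\ref{thm:lower} shows that its number of unfair rounds is the least possible for that curve, at every value of the variation. The price of not knowing the variation depends on the curve only through its initial value. It has three regimes. In one of them the environment disguises its drift so that the rewards are almost exactly i.i.d.

Theorem~\ref{thm:slow} returns to the model of~\cite{sd} and finds the optimal regret exponent when $\kappa$ is unknown. For example, one algorithm has $o(T)$ unfair rounds and regret $\tilde O(T^{1-\kappa/3})$ for all $\kappa\in[\frac14,\frac34]$. This regret is optimal even when $\kappa$ is known and fairness is ignored~\cite{kg}. The interval cannot be extended at either end.

\section{Preliminaries}
There are $k\ge2$ arms and $T\ge2$ rounds. An environment $\nu$ fixes in advance, for each arm $i$ and round $t$, a distribution on $[0,1]$ with mean $\mu_i^t$. Rewards are drawn independently. In round $t$ the learner computes a probability vector $\pi^t$ from the history, draws $i^t\sim\pi^t$ and observes the reward $y^t$ of that arm. Its dynamic regret is
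\[
R(T)=\E\sum_{t=1}^T\Big(\max_i\mu_i^t-\sum_i\pi_i^t\mu_i^t\Big).
\]
The variation of $\nu$ is $V(\nu)=\max_i\sum_{t<T}|\mu_i^{t+1}-\mu_i^t|$. For $V\in[1,T]$, let $\cE(V)$ be the class of environments with $V(\nu)\le V$. Our lower bounds move only one arm, so the results also hold with the maximum placed inside the sum, as in~\cite{besbes}. The slowly varying class $\cS(\kappa)$ consists of the environments with $|\mu_i^{t+1}-\mu_i^t|\le T^{-\kappa}$ for all $i$ and $t$. For $0<\kappa\le1$ it is contained in $\cE(T^{1-\kappa})$.

\begin{definition}[$(U,\delta)$-fairness]
Round $t$ is \emph{unfair} if there are arms $i,j$ with $\pi_i^t>\pi_j^t$ and $\mu_i^t\le\mu_j^t$. Let $N$ be the number of unfair rounds. An algorithm is \emph{$(U,\delta)$-fair} on a class if $\Prob(N>U)\le\delta$ in each environment of the class.
\end{definition}

The case $U=0$ is the $\delta$-fairness of~\cite{joseph,sd}. A violation counts in full however close the two means are.

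\begin{definition}[Profile]
A \emph{profile} is a nondecreasing function $\rho:[1,T]\to(0,1]$ with $\rho(v)\ge(v/T)^{1/3}$. We write $\rho_1=\rho(1)$ and
\begin{align*}
H(V,r)&=\min\left\{\frac V{r^3},\Big(\frac{TV}{r^5}\Big)^{1/3}\right\}+\frac V{r^{3/2}},\\
U_\rho(V)&=\min\left\{T,\ \sup_{1\le v\le V}\frac v{\rho(v)^3}+H(V,\rho_1)\right\}.
\end{align*}
\end{definition}

The value $\rho(v)$ is the desired regret per round on $\cE(v)$. The lower limit on $\rho$ loses nothing, since every algorithm has regret $\Omega(v^{1/3}T^{2/3})$ on $\cE(v)$~\cite{besbes}. Throughout, $c$ and $C$ denote positive universal constants, $\gtrsim$ hides such a constant, and $z_+=\max\{z,0\}$. We take $\delta\in(0,\frac12]$ and put $L=8\log(kT/\delta)\ge16$.

\section{\alg{} Algorithm}
The algorithm works in epochs. In each epoch it holds a guess $v$ of the variation and aims at regret $r=\rho(v)$ per round. An epoch consists of blocks of $W$ rounds. At the start of a block, the algorithm turns its forecasts $m_i$ of the means into a lottery, which it uses for the whole block. The lottery combines the chaining of~\cite{joseph} with inverse gap weighting~\cite{abe,foster}.

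\begin{definition}[Chained lottery]\label{def:lottery}
Given $m\in[0,1]^k$ and $r\in(0,1]$, put $a_i=r+\max_jm_j-m_i\in[r,2]$. Sort the $a_i$ in increasing order. Split the arms into groups by cutting wherever the ratio of consecutive values exceeds $1+1/k$. Let $\underline a_i$ be the smallest value in the group of $i$. An arm outside the first group receives $\pi_i=r/(k\underline a_i)$. The arms of the first group share the remaining probability equally.
\end{definition}

This lottery is fair while the forecasts are accurate. The difficulty is that the means may oscillate inside a block without changing their average. To measure such oscillation, put $X_i^t=y^t\mathbf 1\{i^t=i\}$, which has mean $\pi_i\mu_i^t$. The length $W$ will be a power of two. Repeated halving of a block gives its \emph{dyadic intervals} $I$, of lengths $\ell\in\{2,4,\dots,W\}$. The Haar function $h_I$ equals $\ell^{-1/2}$ on the left half of $I$, $-\ell^{-1/2}$ on the right half, and zero elsewhere. Split $I$ into $\ell/2$ disjoint pairs $\{t,t+1\}$ and define
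\begin{equation}\label{eq:stats}
Y_{i,I}=\sum_{t\in I}h_I(t)X_i^t,\qquad S_{i,I}=\frac1\ell\sum_{\text{pairs}}\big(X_i^t-X_i^{t+1}\big)^2 .
\end{equation}

A large $|Y_{i,I}|$ is direct evidence of change, and it is recorded in a counter $M_i$. Small coefficients are individually lost in the noise, but their total energy can still be estimated. The counters $A_{i,\ell,j}$ do this, with $S_{i,I}$ removing the unknown noise variance. The index $j$ keeps apart the periods in which the arm is played at different rates. When a counter proves that the guess $v$ is too small, the guess is doubled. Algorithm~\ref{alg} gives the details.

\begin{algorithm}[ht]
\DontPrintSemicolon
\SetKwInOut{Input}{Given}
\caption{\alg}\label{alg}
\Input{Horizon $T$, confidence $\delta$, profile $\rho$}
$v\leftarrow1$\;
\While{rounds remain}{
 $r\leftarrow\rho(v)$;\quad $W\leftarrow$ least power of two that is at least $2^{13}k^3L/r^2$\;
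 $n_\ell\leftarrow2L\sqrt{T/\ell}+40kL^2/r$ for $\ell=2,4,\dots,W$\;
 Set every $m_i$ to $\frac12$, and every $M_i$ and $A_{i,\ell,j}$ to $0$\;
 \Repeat{some $M_i>5v$, or some $A_{i,\ell,j}>7v\sqrt{LW}+n_\ell$}{
  Compute $a$ and $\pi$ from $(m,r)$ by Definition~\ref{def:lottery}\;
  Play $\pi$ for $W$ rounds, halting after round $T$\;
  \ForEach{arm $i$}{
   $\hat\mu_i\leftarrow\min\{1,\ (W\pi_i)^{-1}\sum_{t\in\text{block}}X_i^t\}$;\quad $w_i\leftarrow a_i/(24k)$\;
   Move $m_i$ to the nearest point of $[\hat\mu_i-w_i,\hat\mu_i+w_i]$\;
   Add the distance moved, $d_i$, to $M_i$\;
   Let $j$ be the integer with $2^{-j-1}<\pi_i\le2^{-j}$\;
   \ForEach{dyadic interval $I$ of the block, with $\ell=|I|$}{
    Add $\sqrt\ell\,(|Y_{i,I}|-\sqrt L)_+/(W\pi_i)$ to $M_i$\;
    Add $(\min\{Y_{i,I}^2,25L\}-S_{i,I})/\pi_i$ to $A_{i,\ell,j}$\;
   }
  }
 }
 $v\leftarrow\min\{2v,T\}$\;
}
\end{algorithm}

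\begin{theorem}\label{thm:upper}
Let $\Lambda=Ck^6L^5$, with $C$ large enough, and run \alg{} with any profile $\rho$. For every $V\in[1,T]$, the algorithm is $(\Lambda U_\rho(V),\delta)$-fair on $\cE(V)$, and its regret on $\cE(V)$ satisfies
\[
R(T)\le14\,T\rho(V)+\Lambda V^{1/3}T^{2/3}.
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $1\le v\le V\le T$, $T^{-1/3}\le r\le c$ and $\delta\le c$, with $c$ small enough. If an algorithm has regret at most $rT$ on $\cE(v)$ and is $(U,\delta)$-fair on $\cE(V)$, then
\[
U\gtrsim\frac1{\sqrt{\log T}}\min\Big\{T,\ \frac v{r^3}+H(V,r)\Big\}.
\]
In particular, let $\rho$ be a profile with $\rho(V)\le c$. If the regret is at most $T\rho(v)$ on $\cE(v)$ for all $v\in[1,V]$, then $U\gtrsim U_\rho(V)/\sqrt{\log T}$.
\end{theorem}

\begin{remark}
The factor $14$ is immaterial. With the profile $\max\{\rho(v)/15,(v/T)^{1/3}\}$, the regret is at most $T\rho(V)$ wherever $\rho(V)\ge15\Lambda(V/T)^{1/3}$, and the fairness bound grows by a constant factor. Thus $U_\rho$ is the frontier, up to factors polynomial in $k$ and $L$.
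\end{remark}

\begin{theorem}\label{thm:slow}
Fix $k$, $\delta\le c$ and $\kappa_0\in(0,1]$. Let $\gamma=\gamma_T\le c$ satisfy $1/\gamma=T^{o(1)}$, and put
\[
\beta(\kappa)=\min\Big\{\frac\kappa3,\ \frac{1+\kappa_0}5,\ \kappa_0\Big\},\qquad \kappa\in[\kappa_0,1].
\]
The following hold for large $T$.
\begin{enumerate}[(i)]
\item With a profile that does not depend on $\kappa$, \alg{} is $(\gamma T,\delta)$-fair on $\cS(\kappa_0)$ and has regret $\tilde O(\gamma^{-1}T^{1-\beta(\kappa)})$ on every $\cS(\kappa)$.
\item Every algorithm that is $(\gamma T,\delta)$-fair on $\cS(\kappa_0)$ has regret $\gtrsim T^{1-\beta(\kappa)}$ in some environment of $\cS(\kappa)$.
\item Every algorithm that is $(0,\delta)$-fair on $\cS(\kappa_0)$ has regret $\gtrsim T^{1-\kappa_0/3}$ in some stationary environment.
\end{enumerate}
\end{theorem}

\section{Discussion}
In this section $k$ is fixed and logarithms are ignored. If $V$ is known, we can take $\rho$ equal to a constant $r$ on $[1,V]$. Since $H(V,r)\le2V/r^3$, the optimal trade-off is then $R^3U=VT^3$. The term $H(V,\rho_1)$ is the price of also asking for low regret in calm environments. It counts the unfair rounds that an environment with variation $V$ can cause while passing for a stationary one.

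\subsection{On a fixed tolerance}
Suppose that at most $U$ unfair rounds are allowed whenever the variation is below a conservative bound $\bar V$, and that the true variation is $V$. Let $1\le V\le\bar V<U<T$ be fixed powers of $T$. Solving Theorems~\ref{thm:upper} and~\ref{thm:lower} for the regret gives the optimal rate per round,
\[
\Big(\frac VU\Big)^{1/3}+\min\left\{\Big(\frac{\bar V}U\Big)^{1/3},\Big(\frac{T\bar V}{U^3}\Big)^{1/5}\right\}+\Big(\frac{\bar V}U\Big)^{2/3}.
\]
A learner that simply assumes the worst pays $(\bar V/U)^{1/3}$. If $U\le T^{3/4}/\sqrt{\bar V}$, nothing better is possible. Above this threshold the data help, but at best they replace the worst-case rate by its square.

\subsection{On the range of adaptation}
Suppose instead that an unfair round costs one unit, so that the objective is $R+U$. With $V$ known, its optimal value is $V^{1/4}T^{3/4}$. To reach this value throughout a range $[V_0,V_1]$, the regret per round on $\cE(V_0)$ must be at most $r=(V_0/T)^{1/4}$, and we need $H(V_1,r)\le V_1^{1/4}T^{3/4}$. When this holds, the profile $\max\{r,(v/T)^{1/4}\}$ succeeds. For fixed powers $1\le V_0\le V_1<T$, adaptation is therefore free exactly when
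\[
V_1\le\min\big\{V_0^5,\ \sqrt{V_0T}\big\}.
\]

\section{Proofs for Theorems \ref{thm:upper}--\ref{thm:slow}}
The three lemmas stated in this section are proved in the Appendix.

\subsection{Proof of Theorem \ref{thm:upper}}
Fix an environment in $\cE(V)$, and put
\[
V_2=\max_i\sum_{t<T}(\mu_i^{t+1}-\mu_i^t)^2\le V.
\]

\subsubsection{Forecast errors}
Let $\varepsilon_i^t=\mu_i^t-m_i$, where $m_i$ is the forecast in use in round $t$. For $s\ge r$ define
\[
D_t(s)=\sum_i\Big(|\varepsilon_i^t|-\frac{\max\{a_i,s\}}{6k}\Big)_+ .
\]
This quantity controls both unfairness and regret.

\begin{lemma}\label{lem:lottery}
The chained lottery satisfies $\pi_i\ge r/(ka_i)\ge r/(2k)$. If round $t$ is unfair, then $D_t(r)\ge r/(6k)$. For every $s\ge r$,
\[
\max_i\mu_i^t-\sum_i\pi_i\mu_i^t\le14s+2D_t(s).
\]
\end{lemma}

Since $r\ge T^{-1/3}$, the index $j$ takes at most $L$ values. A completed block has $W\le T$, so the same is true of $\ell$.

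\subsubsection{Accuracy of the audit}
In a given block, let $\bar\mu_i$ be the average of $\mu_i^t$, and put
\[
\theta_{i,I}=\sum_{t\in I}h_I(t)\mu_i^t,\qquad q_{i,I}=\pi_i\theta_{i,I}^2,\qquad b_{i,I}=\frac{\pi_i}\ell\sum_{\text{pairs}}(\mu_i^t-\mu_i^{t+1})^2 .
\]
The coefficient $|\theta_{i,I}|$ is at most $\sqrt\ell/2$ times the variation of arm $i$ inside $I$. Hence, for any family of disjoint intervals of length $\ell$,
\begin{equation}\label{eq:haar}
\sum_I|\theta_{i,I}|\le\tfrac12\sqrt\ell\,V .
\end{equation}
Call $I$ \emph{small} for arm $i$ if $\pi_i|\theta_{i,I}|\le4\sqrt L$, and \emph{large} otherwise. For a counter $A=A_{i,\ell,j}$, let $A^{\rm sm}$ be the part contributed so far by small intervals. Let $Q$ and $B$ be the sums of $q_{i,I}$ and $b_{i,I}$ over those intervals. Then $B\le2^{-j}V_2/\ell$.

\begin{lemma}\label{lem:conc}
With probability at least $1-\delta/T$, the following hold at the end of every completed block, for all arms, dyadic intervals and counters:
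\begin{enumerate}[(i)]
\item $|\hat\mu_i-\bar\mu_i|\le w_i$;
\item $|Y_{i,I}-\pi_i\theta_{i,I}|\le\sqrt L$;
\item $|A^{\rm sm}-(Q-B)|\le\frac12(Q+B)+n_\ell$.
\end{enumerate}
\end{lemma}

We work on this event. A large interval has $|Y_{i,I}|>3\sqrt L$, and always $0\le S_{i,I}\le\frac12$. Its contribution to $A$ thus lies between $0$ and $25L/\pi_i\le7\sqrt L|\theta_{i,I}|$. A small interval has $\frac32q_{i,I}\le6\sqrt L|\theta_{i,I}|$. Together with (iii) and \eqref{eq:haar}, these facts give
\begin{equation}\label{eq:A}
\tfrac12Q-\tfrac32B-n_\ell\ \le\ A\ \le\ \tfrac72V\sqrt{LW}+n_\ell .
\end{equation}

\subsubsection{The guess never exceeds $V$}
By (i), $m_i$ is projected onto an interval that contains $\bar\mu_i$. The update therefore reduces $|m_i-\bar\mu_i|$ by exactly $d_i$. Also, before the update,
\begin{equation}\label{eq:mean}
|\bar\mu_i-m_i|\le d_i+2w_i=d_i+\frac{a_i}{12k}.
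\end{equation}
The block averages of an epoch have total variation at most $V$, since their sequence is the average of $W$ subsequences of $(\mu_i^t)_t$. The initial distance $|m_i-\bar\mu_i|$ is at most $\frac12$. By telescoping, the steps $d_i$ of an epoch sum to at most $\frac12+V$.

By (ii), $(|Y_{i,I}|-\sqrt L)_+\le\pi_i|\theta_{i,I}|$. By \eqref{eq:haar}, the other additions to $M_i$ then sum to at most $\sum_\ell\ell V/(2W)\le V$. So $M_i\le\frac12+2V$.

This bound and \eqref{eq:A} show that either stopping condition implies $V>2v$. Every epoch therefore has $v\le V$ and $\rho_1\le r\le\rho(V)$. There are at most $1+\log_2T\le L$ epochs.

\subsubsection{Errors within an epoch}
We claim that for every epoch, every $s\ge r$ and every real $x\ge1$,
\begin{equation}\label{eq:epoch}
\sum_{t\in\text{epoch}}D_t(s)\le Ck^5L^4\left(\frac v{r^2}+\min\Big\{\frac V{r^2},\ xV+\frac{\sqrt{T/x}}r+\frac{V_2}{xs}\Big\}\right).
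\end{equation}
Note that $W\le2^{14}k^3L/r^2$. The last block of the epoch, completed or not, contributes at most $kW$, which the first term covers. Consider the remaining blocks, if there are any. At their end neither stopping condition holds. Thus $M_i\le5v$, and \eqref{eq:A} gives for each counter
\begin{equation}\label{eq:Q}
Q\le14v\sqrt{LW}+4n_\ell+3\cdot2^{-j}V_2/\ell .
\end{equation}

Fix an arm $i$. In each block, the Haar expansion reads
\[
\varepsilon_i^t=(\bar\mu_i-m_i)+\sum_I\theta_{i,I}h_I(t)=(\bar\mu_i-m_i)+\phi_1(t)+\phi_2(t)+\phi_3(t).
\]
Here $\phi_1$ collects the intervals with $|I|\le x$, while $\phi_2$ and $\phi_3$ collect the large and the small intervals with $|I|>x$. Apply \eqref{eq:mean} and the inequality $(|z|-u)_+\le z^2/(4u)$ with $u=\max\{a_i,s\}/(12k)$. The $i$th term of $D_t(s)$ is then at most
\begin{equation}\label{eq:four}
d_i+|\phi_1(t)|+|\phi_2(t)|+\frac{3k\,\phi_3(t)^2}{\max\{a_i,s\}} .
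\end{equation}

We sum these terms over the blocks under consideration. As $\|h_I\|_1=\sqrt\ell$, \eqref{eq:haar} gives
\[
\sum_t|\phi_1(t)|\le\min\{x,W\}\,V .
\]
For a large interval, (ii) gives $(|Y_{i,I}|-\sqrt L)_+\ge\frac12\pi_i|\theta_{i,I}|$. Consequently
\[
\sum_t\big(d_i+|\phi_2(t)|\big)\le2WM_i\le10Wv .
\]
By orthonormality, the sum of $\phi_3^2$ over a block equals the sum of $q_{i,I}/\pi_i$ over its small intervals with $|I|>x$. Moreover $\pi_i\max\{a_i,s\}\ge\max\{r/k,2^{-j-1}s\}$. By \eqref{eq:Q}, the last term of \eqref{eq:four} sums to at most
\[
\sum_{\ell>x}\sum_j\left[\frac{3k^2}r\big(14v\sqrt{LW}+4n_\ell\big)+\frac{18kV_2}{\ell s}\right]
\le Ck^4L^4\left(\frac v{r^2}+\frac{\sqrt{T/x}}r+\frac{V_2}{xs}\right).
\]
Summing over the arms proves \eqref{eq:epoch} with the second entry of the minimum. Taking $x=W$, for which $\phi_3=0$, proves it with the first entry.

\subsubsection{Unfair rounds}
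Use Lemma~\ref{lem:lottery} and \eqref{eq:epoch} with $s=r$, and sum over the epochs. For every $x\ge1$,
\begin{equation}\label{eq:N}
N\le Ck^6L^5\left(\sup_{1\le v\le V}\frac v{\rho(v)^3}+\min\Big\{\frac V{\rho_1^3},\ \frac{xV}{\rho_1}+\frac{\sqrt{T/x}}{\rho_1^2}+\frac{V_2}{x\rho_1^2}\Big\}\right).
\end{equation}
Choose $x=\max\{\rho_1^{-1/2},(T/(V\rho_1)^2)^{1/3}\}$. Since $V_2\le V$, the second entry of the minimum is at most $2(TV/\rho_1^5)^{1/3}+2V/\rho_1^{3/2}$. As $N\le T$ always, we obtain $N\le\Lambda U_\rho(V)$.

\subsubsection{Regret}
Now use \eqref{eq:epoch} with $s=\rho(V)$ and $x=(T/V)^{2/3}$. We have $r\ge(v/T)^{1/3}$ and $s\ge(V/T)^{1/3}$, so
\[
\frac v{r^2}\le v^{1/3}T^{2/3},\quad xV=V^{1/3}T^{2/3},\quad\frac{\sqrt{T/x}}r\le V^{1/3}T^{1/2},\quad\frac{V_2}{xs}\le\frac{V^{4/3}}{T^{1/3}} .
\]
Each of these is at most $V^{1/3}T^{2/3}$. The regret bound follows from Lemma~\ref{lem:lottery} after summing over the epochs. The failure event of Lemma~\ref{lem:conc} adds at most $1$. \qed

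\subsection{Proof of Theorem \ref{thm:lower}}

\subsubsection{A family of priors}
All rewards are Bernoulli. Let $g\le\frac18$. Arm $1$ has mean $\frac12+\frac g2$, and arms $3,\dots,k$ have mean $\frac12$. Only arm $2$ changes. Divide the first $n\ell$ rounds into $n=\lfloor T/\ell\rfloor$ \emph{cells} of length $\ell$. After the last cell, arm $2$ has mean $\frac12$.

Fix a \emph{bump} $\psi\in[0,g]^\ell$ that equals $g$ in at least $\ell/3$ positions. The corresponding rounds of each cell are called \emph{plateau rounds}. A cell is \emph{flat}, \emph{up} or \emph{down} if the means of arm $2$ on it are $\frac12$, $\frac12+\psi$ or $\frac12-\psi$, respectively. We use priors under which the cells are i.i.d., flat with probability at least $\frac12$, and up with probability $f$. The symbols $\Prob$ and $\E$ now include the draw of the environment.

Let $J$ be the number of rounds in flat cells with $\pi_1^t\le\pi_2^t$. Each such round has $\pi_1^t\le\frac12$, so it costs regret at least $g/4$.

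\begin{lemma}\label{lem:test}
If $g^2\ell\le\frac1{64}$, $fn\ge1$ and $\E J\le T/48$, then $\Prob(N>fT/24)>2^{-11}$.
\end{lemma}

The run of the algorithm is a function of the table of all $kT$ rewards and of independent coins. Call a prior \emph{hidden} if the law of this table is within total variation distance $\frac1{100}$ of its law in the stationary environment $\nu_0$, where all cells are flat. If the regret in $\nu_0$ is at most $gT/400$, then the expected number of rounds with $\pi_1^t\le\pi_2^t$ in $\nu_0$ is at most $T/100$. Hence
\begin{equation}\label{eq:hidden}
\text{a hidden prior and regret at most } gT/400\text{ in }\nu_0\text{ imply }\ \E J\le T/50 .
\end{equation}

Under the \emph{symmetric prior}, a cell is up or down with probability $f$ each, and flat otherwise. Let $F_0$ be the uniform law on $\{0,1\}^\ell$. Let $F_1$ be the average of the laws of the rewards of arm $2$ in an up cell and in a down cell. If $g^2\ell\le\frac1{64}$, then
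\[
\chi^2(F_1\|F_0)=\tfrac12\prod_t(1+4\psi_t^2)+\tfrac12\prod_t(1-4\psi_t^2)-1\le\cosh(4g^2\ell)-1\le16g^4\ell^2 .
\]
Each cell has reward law $(1-2f)F_0+2fF_1$. The Kullback--Leibler divergence of the whole table from its law in $\nu_0$ is thus at most $64nf^2g^4\ell^2$. By Pinsker's inequality,
\begin{equation}\label{eq:chi}
\text{the symmetric prior is hidden if }\ f\le\frac1{600\,g^2\sqrt{\ell T}} .
\end{equation}
It is also hidden whenever $\ell=1$, because then $F_1=F_0$.

For the theorem, take $g=400r$ and $\psi\equiv g$. Choose $c$ so that $g\le2^{-18}$ and $\delta\le2^{-12}$. We will always have $\ell\le1/(64g^2)$, which gives $n\ge10^6$ because $r\ge T^{-1/3}$. For $u\in\{v,V\}$ put
\[
f_u=\min\Big\{\frac18,\ \frac{2^{-18}u}{gn}\Big\},\qquad\text{so that}\qquad f_un\ge1,\quad f_uT\gtrsim\min\Big\{T,\frac{u\ell}g\Big\}.
\]
The variation of arm $2$ is at most the sum of the variations of its cells, each padded with $\frac12$ at both ends. An up or down cell contributes $2g$. In each prior below, the expected contribution of a cell is at most $64fg$. If $f\le f_u$, Markov's inequality then gives $\Prob(V(\nu)>u)\le2^{-12}$, and fairness gives $\Prob(N>U)\le2^{-11}$. So whenever $f\le f_u$ and Lemma~\ref{lem:test} applies,
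\begin{equation}\label{eq:U}
U\ge fT/24 .
\end{equation}

\subsubsection{Changes too brief to follow}
Use the symmetric prior with $\ell=\lfloor1/(64g^2)\rfloor$ and $f=f_v$. The regret bound on $\cE(v)$ gives $\E J\le T/100+2^{-12}T\le T/48$. By \eqref{eq:U}, $U\gtrsim\min\{T,v/r^3\}$.

\subsubsection{Changes too weak to detect}
Let $x=(T/(Vg)^2)^{1/3}$, and suppose that $x\ge1$. Use the symmetric prior with
\[
\ell=\Big\lfloor\min\Big\{x,\frac1{64g^2}\Big\}\Big\rfloor,\qquad f=\min\Big\{f_V,\frac1{600g^2\sqrt{\ell T}}\Big\}.
\]
We have $fn\ge1$, since $n/(600g^2\sqrt{\ell T})\ge\sqrt n/(1200g^2\ell)\ge1$. By \eqref{eq:hidden} and \eqref{eq:chi}, Lemma~\ref{lem:test} applies. The inequality $\ell\le x$ is equivalent to $\sqrt{T/\ell}/g^2\ge V\ell/g$. Therefore
\[
U\gtrsim\min\Big\{T,\frac{V\ell}g\Big\}\gtrsim\min\Big\{T,\ \frac V{r^3},\ \Big(\frac{TV}{r^5}\Big)^{1/3}\Big\}.
\]
If $x<1$, then $(TV/g^5)^{1/3}=xV/g\le V/g^{3/2}$, so the next construction covers this term.

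\subsubsection{Changes that are masked}
Bumps create positive correlations between rewards. We cancel these by adding rare cells whose rewards are deterministic. Put
\[
L_0=\log(200T),\qquad\ell=\max\{1,\lfloor(gL_0)^{-1/2}\rfloor\},\qquad f=f_V .
\]
Then $g^2\ell\le g^{3/2}\le\frac1{64}$. If $\ell=1$, use the symmetric prior, which is hidden. Otherwise put $\eta=16g^2\ell L_0$, so that $\eta\le16g/\ell\le\frac12$.

For $y\in\{0,1\}^\ell$ let $\Sigma(y)=\sum_t(2y_t-1)$. From $1+z\le e^z$ we get
\[
F_1(y)/F_0(y)\le\cosh\big(2g\Sigma(y)\big).
\]
By Hoeffding's inequality, outside a set of $F_1$-probability at most $2e^{-L_0}=1/(100T)$, we have $|\Sigma|\le2g\ell+\sqrt{2\ell L_0}\le2\sqrt{\ell L_0}$. For such $y$ the ratio is at most $\cosh\sqrt\eta\le1+\eta$. It follows that the weights
\[
\omega(y)=\big((1+\eta)F_0(y)-F_1(y)\big)_+
\]
have total mass $\eta+\eta'$, where $\eta'=\sum_y(F_1(y)-(1+\eta)F_0(y))_+\le1/(100T)$.

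Let a cell be up or down with probability $f$ each. For each $y$, let its vector of means be $y$ with probability $2f\omega(y)$. Let it be flat with the remaining probability $1-2f(1+\eta+\eta')\ge\frac12$. The rewards of the cell then have the law
\[
2f(F_1+\omega)+\big(1-2f(1+\eta+\eta')\big)F_0\ \ge\ (1-2f\eta')F_0 .
\]
The table is within total variation distance $2f\eta'n\le\frac1{100}$ of its law in $\nu_0$, so this prior is hidden.

A deterministic cell contributes at most $\ell$ to the variation. Also $\eta\ell\le16g$ and $\eta'\ell\le g^{-1/2}/T\le g$. The expected contribution of a cell is therefore at most $4fg+2f(\eta+\eta')\ell\le38fg$, as required. In both cases \eqref{eq:hidden} and \eqref{eq:U} give
\[
U\gtrsim\min\Big\{T,\frac{V\ell}g\Big\}\gtrsim\min\Big\{T,\frac V{r^{3/2}\sqrt{\log T}}\Big\}.
\]
The three bounds together prove the first assertion. For the second, apply the first to the pairs $(v,\rho(v))$, including $v=1$. \qed

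\subsection{Proof of Theorem \ref{thm:slow}}
(i) Put $\Delta=T^{-\kappa_0}$, $r_0=\max\{(\Delta/T)^{1/5},\Delta\}$ and $K=4\Lambda/\gamma=T^{o(1)}$. Use the profile
\[
\rho(v)=\min\big\{1,\ K(v/T)^{1/3}+Kr_0\big\}.
\]
On $\cS(\kappa_0)$ we may take $V=\Delta T$, and $V_2\le\Delta^2T$. For large $T$ we have $\rho(V)<1$. Apply \eqref{eq:N} with $x=r_0/\Delta\ge1$. Since $\rho_1\ge Kr_0$,
\[
\frac v{\rho(v)^3}\le\frac T{K^3},\qquad\frac{xV}{\rho_1}\le\frac TK,\qquad\frac{\sqrt{T/x}}{\rho_1^2}\le\frac{\sqrt{T\Delta/r_0^5}}{K^2}\le\frac T{K^2},\qquad\frac{V_2}{x\rho_1^2}\le\frac T{K^2}.
\]
Hence $N\le4\Lambda T/K=\gamma T$ with probability at least $1-\delta$. The regret bound is Theorem~\ref{thm:upper} with $V=T^{1-\kappa}$.

(ii) Use the symmetric prior with $f=\frac18$. For a step bound $\Delta\le g$, take $\ell=3\lceil g/\Delta\rceil\le6g/\Delta$. Let $\psi$ rise linearly from $0$ to $g$ over the first third of the cell, stay at $g$ over the second third, and fall linearly to $0$ over the last. All steps of the means are then at most $\Delta$.

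In each case below, with $c'$ a small universal constant and $T$ large, we have $g^2\ell\le\frac1{64}$ and $n\ge8$, and the prior is supported in $\cS(\kappa_0)$. Since $\gamma\le1/192$ and $\delta\le2^{-11}$, Lemma~\ref{lem:test} forces $\E J>T/48$.

First take $\Delta=T^{-\kappa}$ and $g=c'\Delta^{1/3}$. The prior is supported in $\cS(\kappa)$, so some environment there has regret at least $gT/192$.

Next, if $\kappa_0>\frac14$, take $\Delta=T^{-\kappa_0}$ and $g=c'(\Delta/T)^{1/5}\ge\Delta$. Then $g^4\ell T\le6c'^5$, so the prior is hidden by \eqref{eq:chi}. If $\kappa_0\le\frac14$, take instead $\ell=1$ and $\psi=g=T^{-\kappa_0}/2$, which also gives a hidden prior. In both cases \eqref{eq:hidden} shows that the regret in $\nu_0\in\cS(\kappa)$ exceeds $gT/400$. This supplies the other two entries of $\beta(\kappa)$.

(iii) Use the same bump with $\Delta=T^{-\kappa_0}$ and $g=c'\Delta^{1/3}$. Let $t$ be a plateau round. If only the cell of $t$ is up, fairness gives $\Prob(\pi_1^t>\pi_2^t)\le\delta\le\frac14$. As in the proof of Lemma~\ref{lem:test}, flattening that cell changes this probability by at most $\frac14$. So in $\nu_0$, each of the at least $T/6$ plateau rounds has expected regret at least $g/8$. \qed

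\section{Related work}
The closest work is that of Shaarad and Dukkipati~\cite{sd}, who posed the problem of meritocratic fairness under drift. Their guarantee allows no unfair rounds and needs the drift rate. Ours allows some and does not need it. The fairness condition, chaining, and the use of indistinguishable arms in lower bounds come from Joseph et al.~\cite{joseph}. Gillen et al.~\cite{gillen} bound the number of violations for a different, metric-based notion of fairness.

Zhang and Wang~\cite{zw} study meritocratic fairness in contextual bandits with corrupted rewards, and show that persistent unfairness can be invisible in the regret. Sahu and Wells~\cite{sw} find the regret cost of maintaining confidence intervals for current means under known H\"older drift, together with limits on adapting to unknown smoothness. They require coverage in every round.

Without fairness, the minimax rates are due to Besbes et al.~\cite{besbes} for bounded variation, and to Krishnamurthy and Gopalan~\cite{kg} for slow drift. Parameter-free algorithms appear in~\cite{auer,chen,suk}. With $\rho(v)=(v/T)^{1/3}$, Theorem~\ref{thm:upper} recovers the rate $V^{1/3}T^{2/3}$ of~\cite{chen} without replay phases, though with a worse dependence on $k$. Describing adaptation by a whole curve of rates follows Hadiji~\cite{hadiji}.

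Several of our tools come from honest nonparametric inference. Theorem~\ref{thm:slow}(iii) is a form of Low's impossibility result~\cite{low}. Estimating the residual energy to size a confidence set goes back to Li~\cite{li}; see also~\cite{rv}. Cai, Low and Ma~\cite{clm} showed that confidence bands can adapt over a limited range when a small set of points may be missed, which is the statistical analogue of our relaxation. Baraud~\cite{baraud} showed that an unknown noise variance obstructs adaptation. The statistic $S_{i,I}$ is a version of Rice's variance estimator~\cite{rice}. The symmetric prior is Ingster's construction~\cite{is}, and the exponent $(1+\kappa_0)/5$ corresponds to the $L_2$ testing rate for Lipschitz functions. To our knowledge, the frontier $U_\rho$, the audit under sampling rates constrained by fairness, and the masking construction behind the term $V/r^{3/2}$ are new.

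\section{Conclusion}
We have determined which combinations of regret and unfair rounds are achievable when the variation of a bandit environment is unknown. Regret alone adapts at no polynomial cost. Regret and fairness together adapt only over an explicit range, and beyond it the loss is given by $H$.

Three questions remain. Our bounds do not match in their dependence on $k$. The upper bound uses the fact that the means are fixed in advance. Finally, for the slowly varying classes, our bounds match when the allowed fraction of unfair rounds is $T^{-o(1)}$; we have settled polynomially small fractions only for the classes $\cE(V)$.

\appendix
\section{Proofs of Lemmas \ref{lem:lottery}--\ref{lem:test}}

\subsection{Proof of Lemma \ref{lem:lottery}}
The first group has $\underline a_i=r$, and every other group has $\underline a_i>r$. Arms outside the first group thus receive less than $1/k$, and arms inside it receive at least $1/k$. This gives $\pi_i\ge r/(ka_i)$. Within a group, $a_i\le(1+1/k)^{k}\underline a_i\le3\underline a_i$. The first group contributes at most $3r$ to $\sum_i\pi_ia_i$, and every other arm contributes at most $3r/k$. So $\sum_i\pi_ia_i\le6r$.

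If $\pi_i>\pi_j$, then $j$ lies in a later group than $i$, so $a_j>(1+1/k)a_i$. Hence
\[
m_i-m_j=a_j-a_i>\frac{a_i+a_j}{2k+1}\ge\frac{a_i+a_j}{3k}.
\]
If also $\mu_i^t\le\mu_j^t$, then $\varepsilon_j^t-\varepsilon_i^t>(a_i+a_j)/(3k)$. One of the two arms, say $l$, has $|\varepsilon_l^t|>a_l/(3k)$. Therefore $D_t(r)\ge a_l/(6k)\ge r/(6k)$.

Finally, let $*$ be a best arm in round $t$. Every arm satisfies $|\varepsilon_i^t|\le D_t(s)+a_i+s$, so
\[
\mu_*^t-\sum_i\pi_i\mu_i^t=(\varepsilon_*^t-a_*)+\sum_i\pi_i(a_i-\varepsilon_i^t)\le2D_t(s)+2s+12r\le 2D_t(s)+14s.\qed
\]

\subsection{Proof of Lemma \ref{lem:conc}}
Fix an arm, drop its index, and write $p=\pi_i$. Given the history at the start of a block, the variables $X^t$ of that block are independent. They lie in $[0,1]$, with mean $p\mu^t$ and variance at most $p$.

We have $L/(Wp)\le a^2/(2^{13}k^2)\le1$. By Bernstein's inequality, with probability at least $1-2e^{-L}$,
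\[
|\hat\mu-\bar\mu|\le\sqrt{\frac{2L}{Wp}}+\frac{2L}{3Wp}\le3\sqrt{\frac L{Wp}}\le\frac a{24k}.
\]
By Hoeffding's inequality, (ii) fails for a given interval with probability at most $2e^{-2L}$.

For (iii), fix a small interval $I$ of length $\ell$ and condition on the history before it. View $X$, $\mu$ and $h=h_I$ as vectors indexed by $I$, and put $\xi=X-p\mu$. Let $u$ range over the vectors $\mathbf e_t-\mathbf e_{t+1}$ of the pairs in \eqref{eq:stats}. Then
\[
Y^2-S=X^\top\Gamma X,\qquad\Gamma=hh^\top-\frac1\ell\sum_uuu^\top .
\]
The matrix $\Gamma$ has zero diagonal, and its entries are at most $2/\ell$ in absolute value. Hence $Z=(Y^2-S)/p-(q-b)$ has mean zero, and
\[
pZ=2\xi^\top\Gamma(p\mu)+\xi^\top\Gamma\xi .
\]
The two terms are uncorrelated. The second has variance at most $2p^2\sum_{t,t'}\Gamma_{tt'}^2\le8p^2$. For the first, the vectors $u$ are orthogonal with squared norm $2$, so
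\[
\|\Gamma(p\mu)\|^2\le2p^2\theta^2+\frac{4p^2}{\ell^2}\sum_u(u^\top\mu)^2\le2p(q+b).
\]
It follows that $\E Z^2\le8(1+q+b)$.

Let $Z'=Z\mathbf 1\{|Y-p\theta|\le\sqrt L\}$. On the indicated event, smallness gives $Y^2\le25L$ and $|Y^2-p^2\theta^2|\le9L$. Also $|S-pb|\le\frac12$. Thus $|Z'|\le10L/p\le20kL/r$, and on this event the interval adds exactly $q-b+Z'$ to its counter. By the Cauchy--Schwarz inequality,
\[
|\E Z'|\le\big(2e^{-2L}\,\E Z^2\big)^{1/2}\le4e^{-L}(1+q+b).
\]
Put $\lambda=\min\{r/(40kL),\sqrt{\ell/T}\}$. The choice of $L$ and the bound $r\ge T^{-1/3}$ give $e^{-L}\le\lambda$. Since $e^z\le1+z+z^2$ for $|z|\le1$,
\[
\E e^{\pm\lambda Z'}\le\exp\big(12\lambda^2(1+q+b)\big).
\]

Now fix an epoch and one of its counters, and take the small intervals of that counter in order of time. The means are fixed in advance. So whether an interval is small, and which counter it feeds, is determined at the start of its block. The two processes
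\[
\exp\Big(\pm\lambda\sum Z'-12\lambda^2\sum(1+q+b)\Big)
\]
are therefore supermartingales. There are at most $T/\ell$ summands. By Ville's inequality, with probability at least $1-2e^{-L}$ we have at all times
\[
\Big|\sum Z'\Big|\le12\lambda\Big(\frac T\ell+Q+B\Big)+\frac L\lambda\le\frac{Q+B}2+(12+L)\sqrt{\frac T\ell}+\frac{40kL^2}r\le\frac{Q+B}2+n_\ell .
\]
Together with (ii), this gives (iii).

There are at most $kT$ instances of (i), at most $kT$ instances of (ii), and at most $kTL^2$ counters over all epochs. As $L^2\le e^{L/2}$, the total failure probability is at most $3kTL^2e^{-L}\le3kT(\delta/(kT))^4\le\delta/T$. \qed

\subsection{Proof of Lemma \ref{lem:test}}
The set $\mathcal T$ of plateau rounds has size at least $n\ell/3\ge T/6$. Fix $t\in\mathcal T$. The laws of the reward table given that the cell of $t$ is up, and given that it is flat, differ only on that cell. Their Kullback--Leibler divergence is at most $4g^2\ell$, so their total variation distance is at most $\sqrt{2g^2\ell}\le\frac14$. Hence
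\[
\Prob(\pi_1^t>\pi_2^t\mid\text{up})\ge\tfrac34-\Prob(\pi_1^t\le\pi_2^t\mid\text{flat}).
\]
A cell is flat with probability at least $\frac12$. The subtracted probabilities therefore sum, over $t\in\mathcal T$, to at most $2\E J\le T/24\le|\mathcal T|/4$.

Let $N'$ count the plateau rounds in up cells with $\pi_1^t>\pi_2^t$. In these rounds $\mu_2^t>\mu_1^t$, so $N\ge N'$. We have shown that $\E N'\ge f|\mathcal T|/2\ge fT/12$. Moreover, $N'$ is at most $\ell$ times the number of up cells. Since $fn\ge1$, this gives $\E N'^2\le\ell^2(fn+f^2n^2)\le2f^2T^2$. By the Paley--Zygmund inequality,
\[
\Prob\Big(N'>\frac{fT}{24}\Big)\ge\frac{(\E N')^2}{4\,\E N'^2}\ge\frac1{1152}>2^{-11}.\qed
\]

\end{document}
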